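# A Short Proof and a Correction for Quantized Stabilization of Discrete-time Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorems of Wakaiki and Yamamoto on stabilizing a piecewise affine system with a zooming quantizer, given a piecewise quadratic Lyapunov function. We derive both the input and the state quantization case from one inequality. It makes their invariance hypothesis unnecessary, unless one region consists of the origin alone. The two convergence theorems cannot be proved exactly as stated: a scalar system meets all their hypotheses, yet no zooming strategy drives it to the origin. We prove them with the original constants when the system, the feedback, and the Lyapunov function have no affine terms within the initial range of the quantizer. For general affine terms, we prove them with explicitly corrected constants.

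## I. Introduction

A quantizer with finitely many levels can achieve asymptotic stabilization if its range is reduced as the state approaches the origin. This zooming technique was developed by Brockett and Liberzon [1] and extended in [2], [3]. For piecewise affine (PWA) systems, logarithmic quantizers have been used in [4], [5]. Wakaiki and Yamamoto [6] treated finite-level quantizers. Their main results, Theorems 3.3 and 4.4, assert that event-based zooming drives the state to the origin under input and state quantization, respectively. We know of no other proof of these results and of no earlier correction.

The proof in [6] has four stages. The Lyapunov function is shown to decrease outside a small ball. The time needed to reach that ball is estimated. Steps starting inside the ball are controlled by a separate norm estimate, which requires an additional invariance hypothesis in each quantization case. Finally, the resulting theorem is rescaled after every zoom.

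Our objective is to shorten this argument. A single inequality controls the steps both outside and inside the ball, so the separate estimate and its hypotheses disappear. Convergence then follows by induction, with no estimate of hitting times.

The last stage in [6] has a gap, because affine terms do not shrink with the quantizer. We therefore do not prove the statements of [6] literally. We show the following instead.

- Theorems 3.3 and 4.4 of [6] are false as stated, and changing the zooming rule alone cannot repair them.
- They hold with the original constants if no affine terms occur within the initial range of the quantizer. This covers every system for which the rescaling in [6] is valid.
- For general affine terms, they hold for the same initial states once the constants are corrected. The corrected condition on the quantizer holds whenever its error bound is small enough.

The zooming rules, the original constants, and the splitting of the cross term in Lemma 2.2 come from [6]. Deducing invariance of a level set from a dissipation inequality is a standard step in discrete-time input-to-state stability [7]. The conclusion of Lemma 2.2 is modeled on the strong implication form of Grüne and Kellett [8], and our example is in the spirit of the non-robustness examples in [9]. No result from these papers is assumed.

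Section II describes the setting and proves the basic estimate. Sections III and IV apply it to input and state quantization. Section V gives the counterexample, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the matrix norm it induces, and $|\cdot|_\infty$ for the maximum norm. The closure of $E$ is $\mathrm{Cl}(E)$. We set $a/\infty=0$, and $a/0=\infty$ for $a>0$.

## II. Quantized Control of PWA Systems

Let $\mathbf X\subset\mathbb R^n$ be the disjoint union of finitely many nonempty polyhedra $\mathcal X_i$, not necessarily closed. The plant is
$$
x_{k+1}=A_ix_k+B_iu_k+f_i\qquad(x_k\in\mathcal X_i), \tag{1}
$$
and a feedback law $K_ix+g_i$ is given on each $\mathcal X_i$. As in [6], $f_i=0$ and $g_i=0$ whenever $0\in\mathrm{Cl}(\mathcal X_i)$. Put
$$
\bar A_i:=A_i+B_iK_i,\qquad \bar f_i:=f_i+B_ig_i,\qquad F_i(x):=\bar A_ix+\bar f_i .
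$$
We suppose throughout that no $\mathcal X_i$ equals $\{0\}$. The Appendix covers that degenerate case.

### A. Quantizers

A quantizer is a piecewise constant map $q:\mathbb R^N\to\mathbb R^N$ with finitely many values such that $|q(\xi)-\xi|_\infty\le\Delta$ for $|\xi|\le M$, where $M>\Delta>0$. For a zoom parameter $\mu>0$, the map $q_\mu(\xi):=\mu q(\xi/\mu)$ satisfies
$$
|\xi|\le\mu M\quad\Rightarrow\quad|q_\mu(\xi)-\xi|_\infty\le\mu\Delta. \tag{2}
$$
We say that the quantizer *saturates* if $|\xi|>\mu M$. There are two cases:

- **Input quantization:** $u_k=q_{\mu_k}(K_ix_k+g_i)$. Here $N$ is the input dimension and $D_i:=B_i$.
- **State quantization:** $u_k=K_iq_{\mu_k}(x_k)+g_i$, and the controller knows the active mode $i$. Here $N=n$ and $D_i:=B_iK_i$.

In either case, if $d$ is the quantization error, one step of the closed loop is
$$
x^+=F_i(x)+D_id\qquad(x\in\mathcal X_i). \tag{3}
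$$

### B. Assumption on stability

The following combines Assumption 2.1 of [6] with its Assumption 3.1 or 4.2.

**Assumption 2.1.** *(a) The point (3) lies in $\mathbf X$ whenever $x\in\mathcal X_i$ and $|d|_\infty\le\Delta$. Let $\mathcal S_i$ be the set of indices $j$ for which $\mathcal X_j$ contains such a point.*

*(b) There are functions $V_i(x)=x^\top Q_ix+2p_i^\top x+c_i$ with $Q_i$ symmetric, and with $p_i=0$ and $c_i=0$ if $0\in\mathrm{Cl}(\mathcal X_i)$, that have the following property. Define $V:=V_i$ on $\mathcal X_i$. Then, for some $\alpha,\beta,\gamma_i>0$,*
$$
\alpha|x|^2\le V(x)\le\beta|x|^2\qquad(x\in\mathbf X), \tag{4}
$$
$$
V_j(F_i(x))\le V_i(x)-\gamma_i|x|^2\qquad(x\in\mathcal X_i,\ j\in\mathcal S_i). \tag{5}
$$

For $R>0$, let
$$
\mathcal E(R):=\{x\in\mathbf X:\ V(x)\le\alpha R^2\}.
$$
By (4), $|x|\le R$ on $\mathcal E(R)$.

For $j\in\mathcal S_i$, fix $\varepsilon_{ij},\delta_{ij}\in(0,1)$, and put $\kappa_{ij}:=(1-\varepsilon_{ij})\gamma_i$ and $h_{ij}:=Q_j\bar f_i+p_j$. The constants of [6] are
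$$
\phi_{1,ij}:=N\left(\frac{\|D_i^\top Q_jD_i\|}{\kappa_{ij}\delta_{ij}}+\frac{\|\bar A_i^\top Q_jD_i\|^2}{\kappa_{ij}^2\delta_{ij}(1-\delta_{ij})}\right),\qquad
\phi_{2,ij}:=\frac{2\sqrt N\,|D_i^\top h_{ij}|}{\kappa_{ij}\delta_{ij}}.
$$
For $\sigma\ge1$, define
$$
m(\sigma):=\max_{i,\ j\in\mathcal S_i}\sqrt{\phi_{1,ij}\Delta^2+\sigma\phi_{2,ij}\Delta},\qquad
\eta:=\min_{i,\ j\in\mathcal S_i}\varepsilon_{ij}\gamma_i. \tag{6}
$$
The radius called $m$ in [6] is $m(1)$.

### C. One-step estimate

**Lemma 2.2.** *Let Assumption 2.1 hold. In (3), let $x\in\mathcal X_i$, $|d|_\infty\le t\le\Delta$, and $x^+\in\mathcal X_j$. If $r\ge\sqrt{\phi_{1,ij}t^2+\phi_{2,ij}t}$, then*
$$
V(x^+)\le
\begin{cases}
V(x)-\eta|x|^2 & \text{if } |x|>r,\\
\beta r^2 & \text{if } |x|\le r.
\end{cases} \tag{7}
$$

*Proof.* Note first that $\gamma_i\le\beta$, since any nonzero $z\in\mathcal X_i$ gives $0\le V(F_i(z))\le(\beta-\gamma_i)|z|^2$.

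By definition, $j\in\mathcal S_i$. Write $e:=D_id$, $\kappa:=\kappa_{ij}$, and $\delta:=\delta_{ij}$. Using $|d|\le\sqrt N\,t$ and the inequality $2x^\top v\le a|x|^2+|v|^2/a$ with $a=\kappa(1-\delta)$, we get
$$
\begin{aligned}
V_j(x^+)-V_j(F_i(x))
&=2x^\top\bar A_i^\top Q_je+e^\top Q_je+2h_{ij}^\top e\\
&\le\kappa(1-\delta)|x|^2+\kappa\delta\,(\phi_{1,ij}t^2+\phi_{2,ij}t).
\end{aligned}
$$
Together with (5), this gives
$$
V(x^+)\le V(x)-\gamma_i|x|^2+\kappa\max\{|x|,r\}^2. \tag{8}
$$
If $|x|>r$, the right side equals $V(x)-\varepsilon_{ij}\gamma_i|x|^2$. If $|x|\le r$, it is at most $(\beta-\gamma_i)|x|^2+\gamma_ir^2\le\beta r^2$. ∎

For zooming, we need (7) with $r$ proportional to $\mu$ when $t=\mu\Delta$. This is immediate if every $\phi_{2,ij}$ is zero. To treat the general case, fix $\rho\in(0,\infty]$ such that

- $\phi_{2,ij}=0$ whenever $j\in\mathcal S_i$ and both $\mathcal X_i$ and $\mathcal X_j$ meet the ball $\{|x|<\rho\}$;
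- in the input quantization case, $g_i=0$ whenever $\mathcal X_i$ meets this ball.

Such a $\rho$ always exists. The conditions hold as soon as the affine terms $f_i,g_i,p_i$ vanish for every region meeting the ball, so we may take the least distance from the origin to a region whose closure does not contain it. If all these terms vanish, as in the numerical example of [6], we may take $\rho=\infty$.

**Lemma 2.3.** *Let Assumption 2.1 hold. Let $R>0$, $\sigma:=\max\{1,R/\rho\}$, and $m:=m(\sigma)$, and suppose that $\beta m^2<\alpha R^2$. If $0<\mu\le1$, $x\in\mathcal E(\mu R)$, and $|d|_\infty\le\mu\Delta$, then (7) holds with $r=\mu m$. In particular, $x^+\in\mathcal E(\mu R)$.*

*Proof.* Let $x\in\mathcal X_i$ and $x^+\in\mathcal X_j$, and put $\nu:=\max\{\mu,1/\sigma\}\le1$. Since $\nu\le\sigma\nu^2$, Lemma 2.2 applies with $(t,r)=(\nu\Delta,\nu m)$. If $\nu=\mu$, we are done. Otherwise $\mu<\nu=1/\sigma$, and
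$$
\max\{V(x),V(x^+)\}\le\max\{V(x),\beta\nu^2m^2\}<\alpha\nu^2R^2\le\alpha\rho^2.
$$
Hence $|x|,|x^+|<\rho$, so $\phi_{2,ij}=0$. Lemma 2.2 now applies with $(t,r)=(\mu\Delta,\mu m)$. ∎

## III. Input Quantization Case

Suppose that $M>|g_i|$ for all $i$, and let
$$
M_K:=\min_i\frac{M-|g_i|}{\|K_i\|}.
$$
In this section we assume $M_K<\infty$ and $m(1)>0$. Both are implicit in [6], whose zoom parameter would otherwise become zero.

We begin with a fixed quantizer.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\mu_k\equiv1$, and suppose that $m:=m(1)$ satisfies $\beta m^2<\alpha M_K^2$. Then every solution starting in $\mathcal E(M_K)$ stays there and satisfies $V(x_k)\le\beta m^2$ for some*
$$
k\le\left\lceil\frac{\alpha M_K^2-\beta m^2}{\eta m^2}\right\rceil.
$$

*Proof.* On $\mathcal E(M_K)$ we have $|K_ix+g_i|\le M$. Thus Lemma 2.2 gives (7) with $r=m$, and $\mathcal E(M_K)$ is invariant. While $V(x_k)>\beta m^2$, we have $|x_k|>m$, so $V$ drops by at least $\eta m^2$ per step. ∎

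We now let the zoom parameter vary. Define
$$
R:=\min\left\{M_K,\ \min_i\frac{M}{\|K_i\|+|g_i|/\rho}\right\}.
$$
Since $g_i\ne0$ implies $|x|\ge\rho$ on $\mathcal X_i$, we have
$$
|K_ix+g_i|\le\big(\|K_i\|+|g_i|/\rho\big)|x|\le M|x|/R\qquad(x\in\mathcal X_i). \tag{9}
$$

**Theorem 3.2.** *Let Assumption 2.1 hold. Put $\sigma:=\max\{1,R/\rho\}$ and $m:=m(\sigma)$, and suppose that*
$$
\Omega:=\sqrt{\frac\beta\alpha}\cdot\frac mR<1.
$$
*Let $x_0\in\mathcal E(M_K)$ and $\mu_0=1$. For $k\ge1$, make the update $\mu_k=\Omega\mu_{k-1}$ if $|x_k|\le\mu_{k-1}m$, and keep $\mu_k=\mu_{k-1}$ otherwise. Then the quantizer never saturates, and $x_k\to0$.*

*Proof.* Before the first update, $\mu_k=1$. Since $m\ge m(1)$ and $\beta m^2<\alpha M_K^2$, the first two sentences of the preceding proof apply. Thus there is no saturation, and (7) holds with $r=m$.

From the first update on, we claim that $x_k\in\mathcal E(\mu_kR)$. This holds at an update time, because then
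$$
V(x_k)\le\beta\mu_{k-1}^2m^2=\alpha\mu_k^2R^2.
$$
Whenever it holds, (9) excludes saturation, and Lemma 2.3 gives both (7) with $r=\mu_km$ and $x_{k+1}\in\mathcal E(\mu_kR)$. The claim follows by induction.

If there are infinitely many updates, then $|x_k|\le\mu_kR\to0$. Otherwise the first case of (7) holds for all large $k$. Summing it gives $\sum_k|x_k|^2<\infty$, so again $x_k\to0$. ∎

**Remark 3.3.** (a) If $\rho\ge M_K$, then $R=M_K$ and $\sigma=1$. Theorem 3.2 is then exactly Theorem 3.3 of [6], without the invariance hypothesis [6, (16)].

(b) The proof in [6] replaces $(M,\Delta)$ by $(\mu M,\mu\Delta)$ and takes the new radii to be $\mu M_K$ and $\mu m(1)$. The actual radii are
$$
\min_i\frac{\mu M-|g_i|}{\|K_i\|}\qquad\text{and}\qquad
\max_{i,\ j\in\mathcal S_i}\sqrt{\phi_{1,ij}\mu^2\Delta^2+\phi_{2,ij}\mu\Delta},
$$
and one also needs $\mu M>|g_i|$. As $\mu\to0$, this step is therefore valid only if all $\phi_{2,ij}$ and $g_i$ vanish, that is, only if $\rho=\infty$ is admissible. The same holds for state quantization, without the condition on $g_i$.

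## IV. State Quantization Case

Here updates are triggered by the quantized state. Given $m\ge0$, put
$$
\tilde m:=m+\sqrt n\,\Delta,\qquad\bar m:=m+2\sqrt n\,\Delta.
$$
For $|x|\le\mu M$, (2) and the triangle inequality give
$$
|x|\le\mu m\quad\Rightarrow\quad|q_\mu(x)|\le\mu\tilde m\quad\Rightarrow\quad|x|\le\mu\bar m. \tag{10}
$$

Again we begin with a fixed quantizer.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\mu_k\equiv1$, and suppose that $m:=m(1)>0$ and $\beta\bar m^2<\alpha M^2$. Then every solution starting in $\mathcal E(M)$ stays there and satisfies $|q(x_k)|\le\tilde m$ for some*
$$
k\le T:=\left\lceil\frac{\alpha(M^2-m^2)}{\eta m^2}\right\rceil.
$$
*Moreover, $|q(x_k)|\le\tilde m$ implies $V(x_k)\le\beta\bar m^2$.*

*Proof.* On $\mathcal E(M)$ there is no saturation, so (7) holds with $r=m$ and this set is invariant. If $|x_k|>m$ for all $k\le T$, then $\alpha m^2<V(x_T)\le\alpha M^2-T\eta m^2\le\alpha m^2$, which is impossible. Both remaining assertions now follow from (10) and (4). ∎

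**Theorem 4.2.** *Let Assumption 2.1 hold. Put $\sigma:=\max\{1,M/\rho\}$ and $m:=m(\sigma)$, and suppose that*
$$
\Omega:=\sqrt{\frac\beta\alpha}\cdot\frac{\bar m}M<1.
$$
*Let $x_0\in\mathcal E(M)$ and $\mu_0=1$. For $k\ge1$, make the update $\mu_k=\Omega\mu_{k-1}$ if $|q_{\mu_{k-1}}(x_k)|\le\mu_{k-1}\tilde m$, and keep $\mu_k=\mu_{k-1}$ otherwise. Then the quantizer never saturates, and $x_k\to0$.*

*Proof.* We show by induction that $x_k\in\mathcal E(\mu_kM)$. If this holds at time $k$, there is no saturation. Lemma 2.3 with $R=M$ then gives (7) with $r=\mu_km$, and $x_{k+1}\in\mathcal E(\mu_kM)$. If an update occurs at time $k+1$, then (10) also gives
$$
V(x_{k+1})\le\beta\mu_k^2\bar m^2=\alpha\mu_{k+1}^2M^2.
$$
This completes the induction.

If there are infinitely many updates, then $|x_k|\le\mu_kM\to0$. Otherwise, (10) shows that $|x_k|>\mu_km$ for all large $k$. Summing the first case of (7) gives $\sum_k|x_k|^2<\infty$, so again $x_k\to0$. ∎

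**Remark 4.3.** (a) If $\rho\ge M$, then $\sigma=1$. Theorem 4.2 is then exactly Theorem 4.4 of [6], without the invariance hypothesis [6, (23)].

(b) Decreasing $\Delta$ can only shrink the sets $\mathcal S_i$, so it preserves Assumption 2.1 and the admissibility of $\rho$. For fixed $M$, the condition $\Omega<1$ in Theorems 3.2 and 4.2 therefore holds for all sufficiently small $\Delta$.

(c) Theorems 3.1 and 4.1 recover Theorems 3.2 and 4.3 of [6] for arbitrary affine terms, with the original radii and without the invariance hypotheses. The time bounds in [6] need two small corrections: they must be rounded up, and $\varepsilon_i$ there must be the minimum of $\varepsilon_{ij}$ over $j$ rather than the maximum. Our bounds are no larger than the bounds so corrected.

## V. Numerical Example

We show that the factor $\sigma$ cannot be omitted. Fix integers $L\ge2$ and $M\ge3$, and consider the scalar system with
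$$
\mathcal X_1=(-\infty,1),\qquad\mathcal X_2=[1,\infty),
$$
$$
A_i=K_i=1,\qquad B_i=-1,\qquad g_i=0,\qquad f_1=0,\qquad f_2=1-1/L.
$$
Input and state quantization give the same closed loop,
$$
x_{k+1}=x_k-q_{\mu_k}(x_k)+f_i\qquad(x_k\in\mathcal X_i).
$$
Take the quantizer
$$
q(\xi):=\operatorname{sgn}(\xi)\max\big\{0,\ \lfloor\min\{|\xi|,M\}\rfloor-1\big\},
$$
which has range $M$ and error bound $\Delta=2$.

Since $z-1\le(1-1/M)z$ for $z\le M$, we have $q_\mu(\xi)\le(1-1/M)\xi$ for all $\xi\ge0$ and $\mu>0$. Hence, if $M\le L$,
$$
x_k\ge1\quad\Rightarrow\quad x_{k+1}\ge\frac{x_k}M+1-\frac1L\ge1. \tag{11}
$$
In that case the solution from $x_0=1$ does not tend to zero for **any** positive sequence $(\mu_k)$.

Let us check the hypotheses of [6]. Here $\mathbf X=\mathbb R$, $F_i(x)=f_i$, and $f_2^2\le(1-1/L)x^2$ on $\mathcal X_2$. Assumption 2.1 therefore holds with
$$
V_1(x)=V_2(x)=x^2,\qquad\alpha=\beta=\gamma_1=1,\qquad\gamma_2=1/L.
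$$
Also $M_K=M$ and $1\in\mathcal E(M)$. The choice $\varepsilon_{ij}=\delta_{ij}=1/2$ gives
$$
\phi_{1,ij}=4/\gamma_i,\qquad\phi_{2,ij}=8f_i/\gamma_i,\qquad m(\sigma)^2=16L(1+\sigma f_2).
$$

Now let $L=M=200$ and $m=m(1)$. Then $m^2=6384$, so $m<80$, $\tilde m<82$, and $\bar m<84$. The remaining hypotheses of [6] all hold:

| Condition in [6] | Form in this example | Left side is less than |
|---|---|---|
| (14) | $m<200$ | $80$ |
| (16) | $2m+2+f_2\le200$ | $163$ |
| (21) | $\bar m<200$ | $84$ |
| (23) | $\bar m+\tilde m+f_2\le200$ | $167$ |

By (11), Theorems 3.3 and 4.4 of [6] are false as stated.

For the corrected theorems, take $\rho=1$, so that $R=\sigma=M$. If $M\ge25L$, then
$$
m(M)+4\le\tfrac45\sqrt{M(M+1)}+4\le0.8M+4.4<M,
$$
and Theorems 3.2 and 4.2 apply. Since no zooming rule succeeds for $M\le L$, the range they require in this family is optimal up to a factor of $25$.

## VI. Conclusion

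The single inequality (8) gives both the invariance and the decrease needed for event-based zooming, under input or state quantization. It yields the convergence theorems of [6] with their original constants when $\rho\ge M_K$ or $\rho\ge M$, respectively. Without this restriction those theorems can fail. They become true once $\phi_{2,ij}$ is multiplied by $\sigma$ and, for input quantization, $M_K$ is replaced by $R$ in the zoom ratio.

## Appendix

Suppose that $\mathcal X_i=\{0\}$ for some $i$. Then $\gamma_i\le\beta$ may fail, but Lemmas 2.2 and 2.3 remain valid at every $x\ne0$.

At $x=0$, the proofs of the theorems need only the conclusion $x^+\in\mathcal E(\mu R)$. Here $R$ is read as $M_K$ in Theorem 3.1 and as $M$ in Section IV. Since $x^+=D_id$ with $|d|\le\sqrt N\mu\Delta$, this conclusion follows from (4) if
$$
\|D_i\|\sqrt N\,\Delta\le\sqrt{\alpha/\beta}\,R. \tag{12}
$$
All four theorems therefore hold if (12) is added for this one mode. For $R=M_K$ and $R=M$, condition (12) is implied by [6, (16)] and [6, (23)], respectively. The statements recovered in Remarks 3.3(a) and 4.3(a), (c) thus also hold in this case, with their original invariance hypotheses.
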